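# Mixed-Membership Density Estimation at the Minimax Rate via Bounded Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching estimators for low-rank densities reach a univariate rate in the sample size $N$, but their guarantees need a singular value gap and deteriorate exponentially with the dimension $d$. We remove both restrictions for nonparametric mixed-membership models. These are densities of Tucker rank at most $(r,\ldots,r)$ whose core is generated by an arbitrary distribution on the simplex. For fixed $r$, and $\alpha$-smooth factors bounded above and below, we prove that the minimax $L_1$ error is
$$\min\Big\{1,\ \sqrt d\,N^{-\alpha/(2\alpha+1)}+d^{(r-1)/4}N^{-1/2}\Big\}$$
up to logarithmic factors, and that it is attained in polynomial time. No separation, identifiability or condition on the membership distribution is assumed. For latent class models the second term disappears. The main tool is a dimension-free $L_1$ inequality for derivatives of continuous mixtures of product densities.

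***Keywords—*** Density estimation, tensor sketching, range estimation, mixed membership, minimax rate

## 1 Introduction

Joint densities of many variables are needed in genetics, survey analysis and statistical physics. Smoothness alone gives the rate $N^{-\alpha/(2\alpha+d)}$, so further structure is necessary. Peng, Khoo and Wang (2024) proposed Variance-Reduced Sketching (VRS) for densities of low Tucker rank. VRS integrates out all variables but one against functions of small variance, and reads off the range in the remaining variable.

For exact ranks $(r_1,\ldots,r_d)$, their $L_2$ bound is of order $\sqrt{r_1\cdots r_d}\,N^{-\alpha/(2\alpha+1)}$. It requires $N/\log N>C\sigma^{-2-(d-1)/\alpha}$, where $\sigma$ is the smallest retained singular value. Thus the error bound and the required sample size can both be exponential in $d$, and nearly degenerate densities are not covered. We ask whether an efficient estimator can keep the univariate rate, with the best possible dependence on $d$ and no spectral assumption.

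### 1.1 Bounded sketching

A general Tucker core has $r^d$ entries, so it must be restricted. We consider
$$p^*(x)=\int\prod_{j=1}^d\Big\{\sum_{c=1}^r u_cf_{cj}(x_j)\Big\}\,\mu(\mathrm du),\qquad x\in[0,1]^d. \tag{1}$$
The $f_{cj}$ are unknown univariate densities, and $\mu$ is an unknown distribution on the probability simplex $\mathbb S_r\subset\mathbb R^r$. The core of $p^*$ has entries $\int u_{c_1}\cdots u_{c_d}\,\mathrm d\mu$. This is the nonparametric form of the grade-of-membership and admixture models (Woodbury et al., 1978; Pritchard et al., 2000). Bhattacharya and Dunson (2012) discuss the Tucker form of its categorical version.

We construct a polynomial-time estimator that satisfies, for every $\mu$,
$$\|\widehat p-p^*\|_1\le C(\log N)^C\Big(\frac{\sqrt d}{N^{\alpha/(2\alpha+1)}}+\frac{d^{(r-1)/4}}{\sqrt N}\Big) \tag{2}$$
with high probability. Both terms are necessary.

Let $\epsilon$ be the target error. Without a gap, our second-moment estimate locates the factors only to accuracy $\sqrt\epsilon$, and only outside a few exceptional coordinates. This is enough to linearize the density with remainder $\epsilon$. We then recover the range of the linear term block by block, sketching the other coordinates with bounded functions built from the first estimate. Boundedness keeps the $L_1$ remainder from being amplified. Theorem 2 shows that the coordinates outside a block detect every error inside it that affects the density.

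### 1.2 Related literature

Variance-aware tensor sketching goes back to Hur et al. (2023). For finite mixtures of product densities, Vandermeulen and Ledent (2021) obtained a univariate rate with an intractable estimator, and Lyu and Yang (2025) obtained minimax bounds polynomial in $d$. Chhor, Klopp and Tsybakov (2024) gave an efficient, nearly optimal estimator for $d=2$. Tang et al. (2026) study discrete multi-view distributions.

Feldman, O'Donnell and Servedio (2008) and Chen and Moitra (2019) learn finite mixtures of discrete product distributions without separation. The exponents in their sample bounds grow with the number of components. For a fixed number of Gaussian components, Doss et al. (2023) found the minimax rate, and He and Cheng (2026) attained it in polynomial time. Model (1) allows a continuum of components. Spectral methods for its binary version assume pure members (Chen and Gu, 2024). Li et al. (2015) allow arbitrary mixing distributions, but with identically distributed coordinates and a transportation loss. To our knowledge, neither the rate in (2) nor its efficient attainability was known.

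We borrow several devices. Cross moments between groups of coordinates appear in Chaudhuri and Rao (2008). Chen and Moitra (2019) set aside coordinates using barycentric spanners. Filmus et al. (2016) apply Markov's polynomial inequality to a noise operator. Our final selection step is due to Yatracos (1985).

### 1.3 Organization

Section 2 develops the range estimators. Section 3 gives the density estimator and the lower bound. Section 4 contains examples, and Section 5 concludes. All proofs are in the appendices.

### 1.4 Notations

Fix integers $r,\alpha\ge1$ and a number $L\ge2$. Constants $C,c$ depend only on these, and $N$ exceeds such a constant. We write $a\lesssim b$ if $a\le C(\log N)^Cb$. An event holds *with high probability* if its failure probability is $\lesssim1/N$. *Polynomial time* means $N^C$ operations in real arithmetic, including singular value decompositions (SVD) and uniform random draws.

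For $I\subset[d]$, let $\mathcal H_I=\bigoplus_{j\in I}L_2[0,1]$, with Hilbert norm $\|\cdot\|$. A vector $v$ is *centered* if $\int v_j=0$ for every $j$. We put $\|v\|_1=\sum_j\|v_j\|_1$, $\|v\|_\infty=\max_j\|v_j\|_\infty$, and
$$\|v\|_*=\sup\{\langle h,v\rangle:\|h\|\le1,\ \|h\|_\infty\le1\}=\inf_{v=v'+v''}\big(\|v'\|_1+\|v''\|\big).$$
Then $\|v\|_*\le\|v\|$. For disjoint sets $J$, combining the optimal $h$ on each set with weights of unit Euclidean norm gives
$$\sum_J\|v_J\|_*^2\le\|v\|_*^2. \tag{3}$$

The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The projection onto $V$ is $\mathcal P_V$, and $\mathcal P_V^\perp=1-\mathcal P_V$. The total variation of a signed measure $a$ is $|a|$. Empty products equal one.

### 1.5 Background: product densities and low-rank approximation

**Product densities.** For $\beta\in\mathcal H_I$, let $\Pi(\beta)=\bigotimes_{j\in I}\beta_j$. This is a polynomial in $\beta$, with derivatives $\Pi^{(s)}$ and $\Pi'=\Pi^{(1)}$.

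**Lemma 1.** *Let all coordinates of $\beta,\beta'$ be densities with values in $[1/L,L]$, and let $v_1,\ldots,v_s$ be centered. Then $\nu=\Pi^{(s)}(\beta)[v_1,\ldots,v_s]$ satisfies*
$$\int\frac{\nu^2}{\Pi(\beta)}\le s!\,L^s\prod_i\|v_i\|^2,\qquad\|\nu\|_1\le\sqrt{s!}\,(2\sqrt L)^s\prod_i\|v_i\|_*. \tag{4}$$
*Moreover,*
$$\int\sqrt{\Pi(\beta)\Pi(\beta')}\le e^{-\|\beta-\beta'\|^2/(8L)},\qquad\int\frac{\Pi(\beta')^2}{\Pi(\beta)}\le e^{L\|\beta-\beta'\|^2}. \tag{5}$$

**Low frequencies.** Let $\mathcal F$ be the set of densities on $[0,1]$ with $1/L\le f\le L$ and $\|f\|_{W_2^\alpha}\le L$. Put $m=N^{1/(2\alpha+1)}$ and $s_0=\lceil\log_2m\rceil$.

Let $Q_0,\ldots,Q_{s_0}$ project onto the successive orthogonal increments of the dyadic piecewise polynomial spaces of degree below $\alpha$. Let $Q_{s_0+1}$ project onto the remainder. Standard polynomial approximation gives $\|Q_sf\|\le C_02^{-\alpha s}$ on $\mathcal F$. For $s\le s_0$, the kernels satisfy $\|Q_s\delta_x\|^2\le C2^s$.

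Let $\Theta$ be the convex set of densities with $1/L\le f\le L$ and $\|Q_sf\|\le2C_02^{-\alpha s}$ for $s\le s_0+1$. Let $\Theta_0$ consist of its step functions on $N^2$ equal cells. By cell averaging, every $f\in\mathcal F$ is within $CN^{-2}$ of $\Theta_0$.

In $t\le2r+1$ variables we use the hyperbolic cross projection $H=\sum_{s_1+\cdots+s_t\le s_0}\bigotimes_jQ_{s_j}$. There are $\lesssim1$ multi-indices, retained or discarded. Hence
$$\|H\delta_x\|^2\lesssim m,\qquad\Big\|(1-H)\bigotimes_{j\le t}f_j\Big\|^2\lesssim m^{-2\alpha}=\frac mN\quad(f_j\in\Theta). \tag{6}$$
The projection $H$ preserves centering in each variable.

**Barycentric spanners** (Awerbuch and Kleinberg, 2008). A compact set $K\subset\mathbb R^n$ contains a basis of its span in which every element of $K$ has coefficients in $[-2,2]$. Such a *spanner* is found with polynomially many in $n$ linear optimizations over $K$.

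**Matrix Bernstein inequality** (Tropp, 2015). Let $X_i$ be independent mean-zero matrices of size at most $N^C$, with $\|X_i\|_{\rm op}\le b$. Suppose $\sum\mathbb EX_iX_i^*$ and $\sum\mathbb EX_i^*X_i$ have norm at most $\sigma^2$. Then, with probability at least $1-N^{-2}$,
$$\Big\|\sum X_i\Big\|_{\rm op}\le C(\sigma\sqrt{\log N}+b\log N). \tag{7}$$

**Truncated SVD.** Suppose $T$ has rank at most $k$, and let $V$ be spanned by the leading $k$ left singular vectors of $\widehat T$. Vectors with singular value zero are omitted. The Eckart–Young theorem gives
$$\|\mathcal P_V^\perp T\|\le2\|\widehat T-T\|\ \text{ in both norms},\qquad\|\mathcal P_V\widehat T-T\|_F\le2\sqrt{2k}\,\|\widehat T-T\|_{\rm op}. \tag{8}$$

## 2 Range estimation by bounded sketching

Define $\theta:\mathbb R^r\to\mathcal H_{[d]}$ by $(\theta u)_j=\sum_cu_cf_{cj}$, and write $\theta_I$ for its coordinates in $I$. An observation arises by drawing $U\sim\mu$ and then $Z\sim\Pi(\theta U)$.

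**Assumption 1.** The observations are independent with density (1), and every $f_{cj}$ belongs to $\mathcal F$.

**Assumption 2.** The set $\{\theta u:u\in\operatorname{supp}\mu\}$ is covered by $M$ unit balls of $\mathcal H_{[d]}$.

Assumption 2 always holds with $M\le Cd^{(r-1)/2}$, because $\theta\mathbb S_r$ has dimension at most $r-1$ and diameter at most $C\sqrt d$. We keep $M$ as a parameter to obtain better bounds for simpler $\mu$. Set
$$\epsilon=\sqrt{(dm+M)/N}\asymp\sqrt d\,N^{-\alpha/(2\alpha+1)}+\sqrt{M/N}.$$
For upper bounds we may assume $\epsilon\le1$, so $d,M\le N$. We use six independent subsamples and take each to have size $N$, which affects only constants.

### 2.1 A coarse range from cross moments

Let $\Phi(x)=(H\delta_{x_j})_{j\le d}$.

> **Algorithm 1: Coarse range estimation**
>
> **Input:** the first subsample.
>
> For each $E\subset[d]$ with $|E|\le2r$, put $S=[d]\setminus E$ and do the following.
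>
> 1. For each maximal interval $I$ of $S$, let $W_I$ be spanned by the leading $r$ left singular vectors of $N^{-1}\sum_i\Phi_I(Z_i)\Phi_{I^c}(Z_i)^*$. Put $W=\bigoplus_IW_I$.
> 2. Enumerate the matrices $\Gamma\in\mathbb R^{r\times r}$ and $\Lambda:\mathbb R^r\to W$ whose entries, in orthonormal bases, lie in $N^{-2}\mathbb Z\cap[-N,N]$.
> 3. For each pair, minimize $\|\vartheta\Gamma-\Lambda\|_F$ to accuracy $1/N$ over maps $\vartheta:\mathbb R^r\to\mathcal H_S$ with all factors $\vartheta_{cj}\in\Theta_0$.
>
> **Output:** the list of pairs $(E,\vartheta)$.

Step 3 is a second-order cone program, and $\dim W\le r(2r+1)$. The algorithm therefore takes polynomial time.

**Theorem 1.** *Under Assumption 1, with high probability the list contains a pair for which $\Delta=\theta_S-\vartheta$ satisfies*
$$\int\|\Delta u\|^2\,\mu(\mathrm du)\lesssim\epsilon. \tag{9}$$

The remaining steps are run for every pair in the list. We describe them for one pair.

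### 2.2 Bounded sketching functions

For $B\subset S$, choose $\mathcal U\subset\mathbb S_r$ so that the points $\vartheta_Bz$, $z\in\mathcal U$, are $1$-separated and form a $2$-net of $\vartheta_B\mathbb S_r$. Greedy selection from a fine grid does this, with $|\mathcal U|\le N^r$. Let $\widehat u(x_B)$ maximize $\Pi(\vartheta_Bz)(x_B)$ over $z\in\mathcal U$, with ties broken in a fixed order. Call $\Omega_z=\{\widehat u=z\}$ a *cell*.

**Lemma 2.** *Let $u\in\mathbb S_r$, $\beta\in\Theta^B$ and $x_B\sim\Pi(\beta)$. With probability at least $1-N^{-2}$,*
$$\|\vartheta_B(\widehat u-u)\|\le R+C\|\beta-\vartheta_Bu\|,\qquad\text{where }R=C\sqrt{\log N}.$$

**Lemma 3.** *Let $V\subset\mathcal H_B$ be a given space of centered vectors with $\dim V\lesssim1$. In randomized polynomial time one can construct functions $g_{z,i},w_{z,i}$, for $z\in\mathcal U$ and $i\le n\lesssim1$, with the following properties with high probability. First, $|g_{z,i}|\le\mathbf 1_{\Omega_z}$ and $\|w_{z,i}\|_1\le2$. Second, the operator*
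$$\mathcal K\nu=\sum_{z,i}\langle g_{z,i},\nu\rangle\,w_{z,i}$$
*satisfies $\|\mathcal K\nu-\nu\|_1\lesssim1/N$ whenever $\nu=\Pi(\vartheta_Bu)$ or $\nu=\Pi'(\vartheta_Bu)[v]$, with $u\in\mathbb S_r$, $v\in V$ and $\|v\|\le1$.*

Since the cells are disjoint, $\mathcal K$ has norm at most $2n$ on $L_1$, however many cells there are.

### 2.3 A derivative inequality for mixtures

For a signed measure $a$ on $\mathbb S_r$ and $B\subset S$, define
$$\|a\|_B=\Big\|\int\Pi(\vartheta_Bu)\,a(\mathrm du)\Big\|_1.$$

**Theorem 2.** *Given $\vartheta$, a randomized polynomial-time procedure partitions $S$ into $\lesssim1$ blocks so that the following holds with high probability. For every block $A$, every centered $v\in\mathcal H_A$ and every finite signed measure $a$,*
$$\Big\|\int\Pi'(\vartheta u)[v]\,a(\mathrm du)\Big\|_1\le C\|v\|\Big(\|a\|_{S\setminus A}+\frac{|a|}N\Big). \tag{10}$$

The triangle inequality would give only $C\|v\||a|$. Inequality (10) says that cancellation in the mixture outside $A$ survives when the coordinates in $A$ are restored and differentiated.

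### 2.4 The refined range

We use two kinds of sketches. Each has a feature map $\Psi$ and target vectors $y_{z,i}$.

- *Block sketch.* Here $A$ is a block, $B=S\setminus A$, and
$$\Psi(x)=\big(H[(\delta_{x_j}-\vartheta_j\widehat u(x_B))\otimes\delta_{x_E}]\big)_{j\in A},$$
$$y_{z,i}=\mathbb E\big[g_{z,i}(Z_B)\,(\theta_AU-\vartheta_Az)\otimes\Pi(\theta_EU)\big].$$
- *Full sketch.* Here $B=S$, $\Psi(x)=H\delta_{x_E}$ and $y_{z,i}=\mathbb E[g_{z,i}(Z_S)\Pi(\theta_EU)]$.

Both are computed in the same way. One fresh subsample gives the cell frequencies $\widehat q_z$. Let $\mathcal Z$ contain the $M'=\lceil M(\log N)^r\rceil$ most frequent cells, or all cells if there are fewer. Put
$$\pi_z=\widehat q_z+1/M',\qquad G(x)=\big(g_{z,i}(x_B)/\sqrt{\pi_z}\big)_{z\in\mathcal Z,\,i\le n}.$$
A second fresh subsample gives $\widehat T=N^{-1}\sum_k\Psi(Z_k)G(Z_k)^*$. Let $\widetilde T$ be its SVD truncated at rank $2r^{2r+1}$. It estimates the matrix $T$ with columns $y_{z,i}/\sqrt{\pi_z}$.

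**Lemma 4.** *Suppose Assumptions 1 and 2 and (9) hold. For either sketch, with high probability,*
$$\mathbb P\big(\widehat u(Z_B)\notin\mathcal Z\big)\lesssim\epsilon\qquad\text{and}\qquad\|\widetilde T-T\|_F\lesssim\epsilon.$$

> **Algorithm 2: Refined range estimation**
>
> **Input:** $(E,\vartheta)$ and the second and third subsamples.
>
> 1. Partition $S$ by Theorem 2.
> 2. For each block $A$, apply Lemma 3 to $B=S\setminus A$ and the zero space. Compute the block sketch $\widetilde T$.
> 3. Reshape $\widetilde T$ so that its columns lie in $\mathcal H_A$. Let $V_A$ be spanned by its leading $2r$ left singular vectors and the differences $\vartheta_A(u-u')$, $u,u'\in\mathbb S_r$.
>
> **Output:** $V=\bigoplus_AV_A$.

The space $V$ consists of centered vectors and has dimension $\lesssim1$.

**Theorem 3.** *Suppose Assumptions 1 and 2 and (9) hold. With high probability, the function*
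$$p'=\int\Pi(\theta_Eu)\otimes\big\{\Pi(\vartheta u)+\Pi'(\vartheta u)[\mathcal P_V\Delta u]\big\}\,\mu(\mathrm du)$$
*satisfies $\|p'-p^*\|_1\lesssim\epsilon$.*

## 3 Density estimation by bounded sketching

By Theorem 3, $p^*$ is close to a function that one more sketch reproduces. There is no need to estimate $\mu$.

> **Algorithm 3: Mixed-membership density estimation**
>
> **Input:** the six subsamples.
>
> 1. Run Algorithm 1. For each pair $(E,\vartheta)$, obtain $V$ from Algorithm 2.
> 2. Apply Lemma 3 to $B=S$ and $V$. Compute the full sketch from the fourth and fifth subsamples, and form the candidate
> $$\widetilde p(x)=\sum_{z\in\mathcal Z,\,i\le n}\sqrt{\pi_z}\;\widetilde T_{z,i}(x_E)\,w_{z,i}(x_S).$$
> 3. Let $\mathcal G$ consist of the signs of differences of two candidates. On the sixth subsample, select the candidate minimizing
> $$\max_{g\in\mathcal G}\Big|\int g\widetilde p-\frac1N\sum_kg(Z_k)\Big|,$$
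> with integrals computed to accuracy $1/N$.
>
> **Output:** the selected function $\widehat p$.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 3 runs in polynomial time. With probability at least $1-N^{-1/2}$,*
$$\|\widehat p-p^*\|_1\le C(\log N)^C\bigg(\frac{\sqrt d}{N^{\alpha/(2\alpha+1)}}+\sqrt{\frac MN}\bigg).$$
*In particular, (2) holds under Assumption 1 alone.*

The output can be evaluated in polynomial time. It may take negative values, but its normalized positive part is a density with at most twice the error. The value of $M$ need not be known, since the candidates for all dyadic $M\le2N$ can be pooled in Step 3.

**Theorem 5.** *Let $1\le M\le d^{(r-1)/2}$. For every estimator $\widehat p$, efficient or not, some density satisfying Assumptions 1 and 2 has*
$$\mathbb P\big(\|\widehat p-p^*\|_1\ge c\min\{1,\epsilon\}\big)\ge c.$$

Together these theorems determine the minimax rate up to logarithms. For unrestricted $\mu$, the univariate term dominates exactly when $d^{(r-3)/2}\le N^{1/(2\alpha+1)}$. This always holds for $r\le3$.

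## 4 Examples of mixed-membership densities

**Example 1 (Latent class models).** If $\mu$ is supported on the vertices of $\mathbb S_r$, then (1) is a mixture of $r$ product densities and $M\le r$. The minimax rate $\sqrt d\,N^{-\alpha/(2\alpha+1)}$ is attained in polynomial time up to logarithms. Components may coincide, and weights may be arbitrarily small.

**Example 2 (Continuous latent traits).** Suppose $U$ is a Lipschitz function of a trait in $[0,1]^s$ with an arbitrary distribution. Then $M$ is of order at most $d^{s/2}$. Thus one or two continuous traits cost no more, in rate, than a single product density.

**Example 3 (Admixture of binary markers).** Let the coordinates be binary, with profile frequencies in $[1/L,1-1/L]$. Identify each bit with a uniform point in one half of $[0,1]$. Take $\Theta=\Theta_0$ to be the corresponding step densities, and let $H$ project onto the functions that are constant on products of halves. Then (6) holds with $m=1$ and zero approximation error. Smoothness is used in the upper bound only for (6) and for approximation by $\Theta_0$. The same proof therefore gives error $\lesssim\sqrt{(d+d^{(r-1)/2})/N}$ for every distribution of ancestry proportions.

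## 5 Conclusion

For mixed-membership densities, sketching attains the minimax dependence on both sample size and dimension without a spectral condition. The rank is fixed, the factors are bounded away from zero, and the output need not belong to the model. The exponents of the logarithm and of the running time depend on $(r,\alpha,L)$. We have not optimized them or tested the procedure numerically.

## Appendix A. Product densities and sketching functions

**Proof of Lemma 1.** We have
$$\frac\nu{\Pi(\beta)}=\sum_{j_1,\ldots,j_s\text{ distinct}}\ \prod_i\frac{v_{i,j_i}(x_{j_i})}{\beta_{j_i}(x_{j_i})}.$$
Terms with different index sets are orthogonal under $\Pi(\beta)$, and each index set occurs $s!$ times. Cauchy–Schwarz gives the first bound in (4).

For the second, write $v_i=v_i'+v_i''$ and center both parts. This at most doubles $\|v_i'\|_1$ and does not increase $\|v_i''\|$. Expand multilinearly. Use the triangle inequality over the indices of the $v_i'$, and the first bound on the remaining coordinates. The result is
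$$\|\nu\|_1\le\sqrt{s!}\prod_i\big(2\|v_i'\|_1+\sqrt L\|v_i''\|\big).$$
Now take the infimum over decompositions.

Finally, (5) follows by multiplying the univariate bounds $\int\sqrt{ff'}\le1-\|f-f'\|^2/(8L)$ and $\int f'^2/f\le1+L\|f-f'\|^2$. ∎

**Proof of Lemma 2.** Choose $z_0\in\mathcal U$ with $\|\vartheta_B(z_0-u)\|\le2$. On $\Omega_z$ we have $\Pi(\vartheta_Bz)\ge\Pi(\vartheta_Bz_0)$. Cauchy–Schwarz and (5) give
$$\int_{\Omega_z}\Pi(\beta)\le\exp\Big\{\frac L2\big(2+\|\beta-\vartheta_Bu\|\big)^2-\frac{\|\vartheta_B(z-z_0)\|^2}{16L}\Big\}.$$
Sum over the at most $N^r$ points that violate the claimed bound. ∎

**Proof of Lemma 3.**

**Step 1: local spaces.** Fix $z$ and put $k=\lceil C\log N\rceil$. Let $(e_l)$ be an orthonormal basis of $\{\vartheta_Bb:\sum_cb_c=0\}$. Consider the functions
$$\mathbf 1_{\Omega_z}\Pi^{(s)}(\vartheta_Bz)[e_{l_1},\ldots,e_{l_s}],\qquad\mathbf 1_{\Omega_z}\Pi^{(s+1)}(\vartheta_Bz)[v,e_{l_1},\ldots,e_{l_s}],$$
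where $s\le k$, $l_1\le\cdots\le l_s$, and $v$ runs through an orthonormal basis of $V$. There are $n\lesssim1$ of them. Divide each by the square root of its first bound in (4). This gives $\psi=(\psi_1,\ldots,\psi_n)$ with $\int\psi_i^2/\Pi(\vartheta_Bz)\le1$.

Let $\nu$ be as in the lemma, and suppose $\|\vartheta_B(u-z)\|\le R$. By (4), the Taylor term of order $s$ at $\vartheta_Bz$ has $L_1$ norm at most $C(CR)^s/\sqrt{s!}$. Its coefficients in $\psi$ have absolute sum at most $1+\dim V$ times this bound. Since $R^2=C\log N$, a large enough constant in $k$ gives
$$\|\mathbf 1_{\Omega_z}\nu-b^\top\psi\|_1\le N^{-r-1}\quad\text{for some }b\text{ with }\|b\|_1\le N^C. \tag{11}$$

**Step 2: bounded dual functions.** For $b\in\mathbb R^n$, let $g_b=\operatorname{sign}(b^\top\psi)$ and $I_b=\int g_b\psi$. Estimate $I_b$ by the mean $\widehat I_b$ of $g_b\psi/\Pi(\vartheta_Bz)$ over $N_1$ simulated draws from $\Pi(\vartheta_Bz)$.

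Each $g_b$ is a difference of two halfspace indicators in $\mathbb R^n$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) bounds the expected supremum over $b$ of each coordinate error by $C\sqrt{n/N_1}$. Thus, for any $\eta=N^{-C}$, a polynomial $N_1$ ensures $\sup_b\|\widehat I_b-I_b\|_\infty\le\eta$ in all cells, with high probability.

Let
$$K=\{\widehat I_b+\eta\omega:b\in\mathbb R^n,\ \omega\in\{\pm1\}^n\}.$$
This finite set spans $\mathbb R^n$. Its maximum in direction $b$ is attained by using $g_b$ and the signs of $b$. Compute a spanner $h_1,\ldots,h_n$, and let $g_{z,i}$ be the sign function used in $h_i$. Let $(b_i)$ be the dual basis, and put $w_{z,i}=b_i^\top\psi$. Then
$$\|w_{z,i}\|_1=b_i^\top I_{b_i}\le b_i^\top\widehat I_{b_i}+\eta\|b_i\|_1\le2.$$
The last inequality also gives $\|b_i\|_1\le2/\eta$, whatever the simulated draws.

For every $b$ we have $b^\top\psi=\sum_i(h_i^\top b)w_{z,i}$ and $|h_i^\top b-\langle g_{z,i},b^\top\psi\rangle|\le2\eta\|b\|_1$. Hence $\mathcal K$ reproduces $b^\top\psi$ with error at most $4n\eta\|b\|_1$.

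**Step 3: summation.** Choose $\eta$ so that $\eta\|b\|_1\le N^{-r-1}$ in (11). The cells with $\|\vartheta_B(u-z)\|\le R$ then contribute error $\lesssim1/N$ in total. By Lemma 2 and (4), the mass of $|\nu|$ on all other cells is at most $\sqrt L/N$. Since $\mathcal K$ has norm at most $2n$, the lemma follows. ∎

## Appendix B. Proof of Theorem 1

**Step 1: exceptional coordinates.** The leverages $\operatorname{tr}\{(\theta^*\theta)^+\theta_j^*\theta_j\}$ sum to at most $r$. Scan the coordinates in order. Whenever the running sum exceeds $1/2$, put the current coordinate in $E$ and restart the sum. Then $|E|\le2r$. Every maximal interval $I$ of $S$ has $\theta_I^*\theta_I\preceq\frac12\theta^*\theta$, so
$$\|\theta_Ib\|\le\|\theta_{I^c}b\|\qquad(b\in\mathbb R^r). \tag{12}$$

**Step 2: noise.** Let $X$ and $\mathbf U$ have columns $\Phi(Z_i)/\sqrt N$ and $U_i/\sqrt N$. Write $X=H\theta\mathbf U+\Xi$. Given the $U_i$, the columns of $\sqrt N\,\Xi$ are independent and have independent mean-zero coordinates. Their covariance is at most $L$ times the identity, and their squared norm is $\lesssim dm$.

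Let $P$ project onto the row space of $\mathbf U$. Applying (7) conditionally, with $\sigma^2\lesssim dm/N$ and $b\lesssim\epsilon$, gives $\|\Xi P\|_{\rm op}\lesssim\epsilon$ and $\|\Xi_I\Xi_{I^c}^*\|_{\rm op}\lesssim\epsilon$. The matrix $Y=XP$ has rank at most $r$. By (6),
$$\eta:=\|Y-\theta\mathbf U\|_{\rm op}\lesssim\epsilon.$$
Moreover,
$$\|X_IX_{I^c}^*-Y_IY_{I^c}^*\|_{\rm op}=\|\Xi_I(1-P)\Xi_{I^c}^*\|_{\rm op}\lesssim\epsilon.$$

**Step 3: the range.** Take a unit vector $v\in\mathcal H_I$ orthogonal to $W_I$, and put $y=Y_I^*v$. By (8), $\|Y_{I^c}y\|\lesssim\epsilon$. By (12),
$$\|y\|^2=\langle v,Y_Iy\rangle\le\|\theta_I\mathbf Uy\|+\eta\|y\|\le\|Y_{I^c}y\|+2\eta\|y\|.$$
Thus $\|y\|^2\lesssim\epsilon$, and $\|\mathcal P_W^\perp\theta_S\mathbf U\|_F^2\lesssim\epsilon$.

Let $\Sigma=\mathbb EUU^\top$ and $\lambda=C\log N/N$. Apply (7) to the second moments of $(\Sigma+\lambda)^{-1/2}U_i$, whose squared norms are at most $1/\lambda$. This gives $\Sigma\preceq2\mathbf U\mathbf U^\top+\lambda$. Since $\|\theta\|_F^2\le Cd$,
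$$\|\mathcal P_W^\perp\theta_S\Sigma^{1/2}\|_F^2\lesssim\epsilon.$$

**Step 4: the list.** Take the grid points nearest to $\Gamma=\Sigma^{1/2}$ and $\Lambda=\mathcal P_W\theta_S\Sigma^{1/2}$. The cell averages of the true factors are feasible in Algorithm 1. The triangle inequality therefore gives
$$\|\Delta\Sigma^{1/2}\|_F\le2\|\mathcal P_W^\perp\theta_S\Sigma^{1/2}\|_F+C/N.$$
Squaring proves (9). ∎

## Appendix C. Proof of Theorem 2

Define the seminorm $\rho_I(b)=\|\vartheta_Ib\|_*$ on $\mathbb R^r$. It is the support function of
$$K_I=\{\vartheta_I^*h:\|h\|\le1,\ \|h\|_\infty\le1\}.$$
Linear optimization over $K_I$ amounts to rescaling and clipping a step function. A spanner of $\bigcup_lK_{I_l}$ gives the following fact.

(S) Among disjoint sets $I_1,I_2,\ldots$, one can compute at most $r$ whose union $F$ satisfies $\rho_{I_l}\le2r\rho_F$ for every $l$.

Put $k=\lceil C_1\log N\rceil$, $q=4k^2(r+1)$ and $\gamma=c_1/\log N$. The constants are fixed in Steps 4 and 5. We first construct blocks such that every block $A$ is a singleton or satisfies:

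- **(P1)** $S\setminus A$ contains disjoint sets $B_1,\ldots,B_q$ with $\rho_A\le\gamma\rho_{B_i}$ for every $i$.
- **(P2)** $\|\vartheta_Ab\|\le\|\vartheta_{S\setminus A}b\|$ for all $b$.

**Step 1: random halves.** Apply (S) to the single coordinates $q$ times, removing the selected set each time. Call these sets $F_1,\ldots,F_q$, and make their elements singleton blocks. Color the remainder $S'$ independently and uniformly with $2q$ colors.

Fix $i$ and a color class $J$. With $\kappa=Cq^2\log N$, consider the seminorms
$$\sigma=\rho_{S'}+\kappa\rho_{F_i},\qquad\sigma'=\rho_J+\kappa\rho_{F_i}\le\sigma.$$
Suppose $\sigma(b)=1$. The optimal $h$ for $\rho_{S'}(b)$ writes this number as $\sum_jt_j$, where $0\le t_j\le\rho_{\{j\}}(b)\le2r/\kappa$. Also $\rho_J(b)\ge\sum_{j\in J}t_j$. Since $\sum t_j^2\le2r/\kappa$, Hoeffding's inequality gives $\sigma'(b)\ge1/(4q)$ except with probability $\exp\{-\kappa/(16rq^2)\}$.

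The unit sphere of $\sigma$, modulo its kernel, has a $1/(8q)$-net of size at most $(1+16q)^r$. Hence, with high probability, $\sigma'\ge\sigma/(8q)$ for all $i$ and $J$. It follows that
$$\rho_{S'}\le16q\kappa\,\rho_{F_i\cup J}. \tag{13}$$
Split $S'$ into two halves of $q$ colors each.

**Step 2: small blocks.** Let $A_0$ be one half, and put $\eta=\gamma/(16q\kappa)$. Let $(b_l)$ be dual to a spanner of $K_{A_0}$. Then $\rho_{A_0}(b_l)\le2$. Modulo the kernel, every $b$ has coefficients at most $\rho_{A_0}(b)$ in absolute value in this basis. Consequently,
$$\rho_A\le\rho_{A_0}\sum_l\rho_A(b_l)\qquad(A\subset A_0).$$

Scan $A_0$ in order. Whenever the current set $A$ has $\sum_l\rho_A(b_l)^2>\eta^2/r$, make its last element a singleton, make the rest a block, and restart. The final remainder is also a block. By (3), there are at most $4r^2/\eta^2\lesssim1$ restarts.

Every block that is not a singleton has $\rho_A\le\eta\rho_{A_0}$. Joining each $F_i$ to a different color of the other half gives (P1), by (13). Finally, refine the partition by Step 1 of Appendix B, applied to $\vartheta$. Both properties pass to subsets, so (P2) holds as well.

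**Step 3: localization.** For a singleton, $\Pi'(\vartheta u)[v]=v\otimes\Pi(\vartheta_{S\setminus A}u)$, and (10) is immediate.

Otherwise, arrange the sets in (P1) into $r+1$ batches of $4k^2$. By (S), some batch has a union $F$ with $\rho_F\le2r\rho_{B'}$, where $B'=S\setminus(A\cup F)$. Relabel its members $B_1,\ldots,B_{4k^2}$.

Construct $\widehat u$ from the coordinates $B'$. For each $x_{B'}$, define
$$a_x(\mathrm du)=\Pi(\vartheta_{B'}u)(x_{B'})\,\mathbf 1\{\|\vartheta_{B'}(u-\widehat u)\|\le R\}\,a(\mathrm du).$$
By Lemma 2, inserting the indicator changes the left side of (10) by at most $\sqrt L\|v\||a|/N^2$. We also have
$$\int\|a_x\|_F\,\mathrm dx_{B'}\le\|a\|_{S\setminus A}+|a|/N^2,\qquad\int|a_x|\,\mathrm dx_{B'}\le|a|.$$
Here and in the rest of this appendix, the subscript $F$ refers to this coordinate set.

It now suffices to prove (10) on the coordinates $A\cup F$, for measures supported on
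$$\{u\in\mathbb S_r:\rho_F(u-u_0)\le2rR\},\qquad u_0\in\mathbb S_r.$$
From now on $a$ is such a measure.

**Step 4: one set can be integrated out.** Expand $\Pi(\vartheta_Fu)$ to order $k$ at $\vartheta_Fu_0$. By (4), the $L_1$ remainder is at most $\sum_{s>k}(CR)^s/\sqrt{s!}$, which is at most $N^{-2}$ for large $C_1$. Let $\nu$ be the integral of this Taylor polynomial against $a$.

Let $\mathcal R_i$ integrate out $x_{B_i}$ and multiply by $\Pi(\vartheta_{B_i}u_0)$. These operators are commuting contractions on $L_1$. Each term in the expansion of $\nu$ has at most $k$ centered factors. The operator $\mathcal R_i$ annihilates the term if one of them lies in $B_i$, and fixes it otherwise. Therefore
$$\varphi(t)=\prod_i\{(1-t)+t\mathcal R_i\}\,\nu$$
is a polynomial of degree at most $k$, with $\|\varphi(t)\|_1\le\|\nu\|_1$ on $[0,1]$.

Markov's inequality bounds the derivative of a degree-$k$ polynomial on $[0,1]$ by $2k^2$ times its supremum. By duality it applies to $\varphi$. At $t=0$ it gives
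$$\Big\|\sum_i(\mathcal R_i\nu-\nu)\Big\|_1\le2k^2\|\nu\|_1.$$
There are $4k^2$ summands, so $\max_i\|\mathcal R_i\nu\|_1\ge\|\nu\|_1/2$. Restoring the remainder, we obtain
$$\|a\|_F\le2\max_i\|a\|_{F\setminus B_i}+3|a|/N^2. \tag{14}$$

**Step 5: multiplication by linear functions.** Choose an Auerbach basis $(e_l)$ of $\{\vartheta_Ab:\sum_cb_c=0\}$ for $\|\cdot\|_*$. Thus the basis vectors and their coordinate functionals have norm one. Write $\vartheta_A(u-u_0)=\sum_l\ell_l(u)e_l$, and fix $\ell=\ell_l$. On the support of $a$, (P1) gives $|\ell|\le2r\gamma R\le1/2$.

For each $i$, (P1) and the Hahn–Banach theorem give $h\in\mathcal H_{B_i}$ with $\|h\|,\|h\|_\infty\le\gamma$ and $\ell(u)=\langle h,\vartheta_{B_i}(u-u_0)\rangle$. Set
$$Y(x)=\sum_{j\in B_i}\{h_j(x_j)-\langle h_j,\vartheta_ju_0\rangle\}.$$
Under $\Pi(\vartheta_Fu)$, this variable has mean $\ell(u)$ and variance at most $L\gamma^2$. Its summands are bounded by $2\gamma$. By the scalar Bernstein inequality, $|Y|\le C\gamma\log N$ except with probability $N^{-3}$. Also $|Y|\le2N$ everywhere. Multiplying the mixture by $Y$ and integrating out $x_{B_i}$ gives
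$$\|\ell a\|_{F\setminus B_i}\le C\gamma\log N\,\|a\|_F+2|a|/N^2.$$
Apply (14) to $\ell a$. For small $c_1$, we get $\|\ell a\|_F\le\|a\|_F+7|a|/N^2$. Since $|\ell a|\le|a|/2$,
$$\|\ell a\|_F+|\ell a|/N\le\|a\|_F+|a|/N. \tag{15}$$
The measure $\ell a$ satisfies the same support condition. Hence (15) holds for every product of the $\ell_l$.

**Step 6: summation.** Taylor's formula gives
$$\Pi'(\vartheta_Au)[v]=\sum_{s\ge0}\frac1{s!}\sum_{l_1,\ldots,l_s}\ell_{l_1}(u)\cdots\ell_{l_s}(u)\,\Pi^{(s+1)}(\vartheta_Au_0)[v,e_{l_1},\ldots,e_{l_s}].$$
Tensor with $\Pi(\vartheta_Fu)$ and integrate against $a$. By (4) and (15), the resulting $L_1$ norm is at most
$$\|v\|\Big(\|a\|_F+\frac{|a|}N\Big)\sum_{s\ge0}\frac{r^s\sqrt{(s+1)!}\,(2\sqrt L)^{s+1}}{s!}.$$
The series is a finite constant. ∎

## Appendix D. Deviation bounds

**Proof of Lemma 4.**

**Step 1: retained cells.** By (9), $\|\Delta U\|\le1$ except with probability $\lesssim\epsilon$. By Lemma 2, $\vartheta_B\widehat u$ is then within $C\sqrt{\log N}$ of one of the $M$ centers of Assumption 2, restricted to $B$, except with probability $N^{-2}$. The net is $1$-separated in dimension at most $r-1$. Thus some set of at most $M'$ cells has a complement of probability $\lesssim\epsilon$.

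Let $q_z=\mathbb P(Z_B\in\Omega_z)$. With high probability, $|\widehat q_z-q_z|\lesssim\sqrt{q_z/N}+1/N$ for every $z$. The total error on any $M'$ cells is therefore $\lesssim\epsilon$. Comparing $\mathcal Z$ with the set just found proves the first claim. It also follows that
$$q_z\lesssim\pi_z,\qquad\sum_{z\in\mathcal Z}\pi_z\le2,\qquad\|G\|^2\lesssim M,\qquad\|\mathbb EGG^*\|_{\rm op}\lesssim1. \tag{16}$$
The last two bounds use the disjointness of the cells.

**Step 2: features.** By (6), $\|\Psi\|^2\lesssim dm$. We claim that $\|\mathbb E\Psi\Psi^*\|_{\rm op}\lesssim1$. For the full sketch, this holds because $Z_E$ has density at most $L^{2r}$.

For a block sketch, take a unit vector $h=(h_j(x_j,x_E))_{j\in A}$ in the range of $H$. Conditional independence gives
$$\mathbb E\big[\langle h,\Psi\rangle^2\mid U,Z_B,Z_E\big]\le\big(L+\|\theta_AU-\vartheta_A\widehat u\|^2\big)\,\|h(\cdot,Z_E)\|^2.$$
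Given $(U,Z_B)$, the last factor has mean at most $L^{2r}$. If $A$ is a singleton, the first factor is bounded. Otherwise (P2), Lemma 2 and (9) give
$$\mathbb E\|\theta_AU-\vartheta_A\widehat u\|^2\le C\big(\log N+\mathbb E\|\Delta U\|^2+d/N^2\big)\lesssim1.$$
This proves the claim.

**Step 3: concentration.** Conditional independence gives $\mathbb E\widehat T=HT$. By (6) and (16),
$$\|HT-T\|_F^2\lesssim\frac{dm}N\sum_{z\in\mathcal Z}\frac{q_z^2}{\pi_z}\lesssim\epsilon^2.$$
By Step 2 and (16), we may apply (7) with $\sigma^2\lesssim(dm+M)/N$ and $b\lesssim\sqrt{dmM}/N\le\epsilon^2$. Hence $\|\widehat T-T\|_{\rm op}\lesssim\epsilon$.

The functions $\Pi(\theta_Eu)$ span at most $r^{2r}$ dimensions. The vectors $\theta_Au-\vartheta_Az$ span at most $2r$. Thus $T$ has rank at most $2r^{2r+1}$, and (8) completes the proof. ∎

## Appendix E. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Fix a block $A$. Put $B=S\setminus A$ and $\Delta_A^\perp=\mathcal P_{V_A}^\perp\Delta_A$.

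**Step 1: the sketches of the residual are small.** After reshaping, $T$ has rank at most $2r$. By Lemma 4 and (8), $\|\mathcal P_{V_A}^\perp T\|_F\lesssim\epsilon$. The vectors $\vartheta_A(u-z)$ lie in $V_A$. Cauchy–Schwarz and (16) therefore give
$$\sum_{z\in\mathcal Z,\,i}\Big\|\int\langle g_{z,i},\Pi(\theta_Bu)\rangle\,\Delta_A^\perp u\otimes\Pi(\theta_Eu)\,\mathrm d\mu\Big\|\lesssim\epsilon.$$

The same sum over $z\notin\mathcal Z$ is at most $Cn\,\mathbb E[\|\Delta U\|\mathbf 1\{\widehat u\notin\mathcal Z\}]$. This is $\lesssim\epsilon$ by Cauchy–Schwarz, (9) and Lemma 4.

By (4), $\|\Pi(\theta_Bu)-\Pi(\vartheta_Bu)\|_1\le\sqrt L\|\Delta u\|$. Replacing $\theta_B$ by $\vartheta_B$ therefore changes the full sum by at most $Cn\,\mathbb E\|\Delta U\|^2$. We conclude that
$$\sum_{z\in\mathcal U,\,i}\Big\|\int\langle g_{z,i},\Pi(\vartheta_Bu)\rangle\,\Delta_A^\perp u\otimes\Pi(\theta_Eu)\,\mathrm d\mu\Big\|\lesssim\epsilon. \tag{17}$$

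**Step 2: the residual has little effect on the density.** Write $\Delta_A^\perp u=\sum_l\lambda_l(u)v_l$, using at most $r$ orthonormal centered vectors $v_l$. For each $l$ and $x_E$, let
$$a(\mathrm du)=\lambda_l(u)\,\Pi(\theta_Eu)(x_E)\,\mu(\mathrm du).$$
Lemma 3 gives
$$\|a\|_B\lesssim\sum_{z,i}\Big|\int\langle g_{z,i},\Pi(\vartheta_Bu)\rangle\,\mathrm da\Big|+\frac{|a|}N.$$
We have $\int|a|\,\mathrm dx_E\le\mathbb E\|\Delta U\|\lesssim1$. On the unit cube the $L_1$ norm is at most the $L_2$ norm, so (17) gives $\int\|a\|_B\,\mathrm dx_E\lesssim\epsilon$. Apply Theorem 2, integrate over $x_E$, and sum over $l$:
$$\Big\|\int\Pi(\theta_Eu)\otimes\Pi'(\vartheta u)[\Delta_A^\perp u]\,\mathrm d\mu\Big\|_1\lesssim\epsilon. \tag{18}$$

**Step 3: linearization.** The segment from $\vartheta u$ to $\theta_Su$ lies in $\Theta^S$. By (4),
$$\|\Pi(\theta_Su)-\Pi(\vartheta u)-\Pi'(\vartheta u)[\Delta u]\|_1\le L\|\Delta u\|^2.$$
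Integrate this using (9). Since $\Delta-\mathcal P_V\Delta=\sum_A\Delta_A^\perp$, summing (18) over the $\lesssim1$ blocks proves the theorem. ∎

**Proof of Theorem 4.** Fix a pair given by Theorem 1. It depends only on the first subsample and the true model, so the later results apply conditionally. They are needed only for this pair.

Let $\mathcal K$ be the operator in Step 2 of Algorithm 3, acting on $x_S$. Lemma 3 and (9) give $\|\mathcal Kp'-p'\|_1\lesssim1/N$. By Theorem 3,
$$\|\mathcal Kp^*-p^*\|_1\le(1+2n)\|p^*-p'\|_1+\|\mathcal Kp'-p'\|_1\lesssim\epsilon.$$
Moreover, $\mathcal Kp^*=\sum_{z,i}y_{z,i}\otimes w_{z,i}$. Lemma 4 and (16) give
$$\|\widetilde p-\mathcal Kp^*\|_1\le2\sqrt{2n}\,\|\widetilde T-T\|_F+2n\,\mathbb P(\widehat u\notin\mathcal Z)\lesssim\epsilon.$$
Thus one candidate $\widetilde p$ has error $\lesssim\epsilon$.

There are at most $N^C$ candidates. Each is a sum of $N^C$ terms $y\otimes w_{z,i}$ with $\int y^2w_{z,i}^2/\Pi(\vartheta z)\le N^C$, by (6) and the bound $\|b_i\|_1\le2/\eta$ in Appendix A. By Chebyshev's inequality, polynomially many importance samples compute all integrals in Step 3 to accuracy $1/N$, with high probability. By Hoeffding's inequality, all empirical means over $\mathcal G$ have error $\lesssim N^{-1/2}$.

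Test $\widehat p-\widetilde p$ against its own sign, which belongs to $\mathcal G$. The minimizing property of $\widehat p$ gives
$$\|\widehat p-\widetilde p\|_1\lesssim\|\widetilde p-p^*\|_1+N^{-1/2}\lesssim\epsilon.$$
The total failure probability is $\lesssim1/N$, hence at most $N^{-1/2}$. Every matrix, list and simulated sample has polynomial size, which gives the running time. ∎

## Appendix F. Proof of Theorem 5

**Step 1: the univariate term.** Let $\mu$ be the point mass at a vertex. Fix a smooth $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\|\psi\|=1$. Put $n=\lceil m\rceil$ and $\eta=c_2\min\{n^{-\alpha},d^{-1/2}\}$. For $\omega\in\{\pm1\}^{d\times n}$, define
$$\beta_j^\omega(x)=1+\eta\sum_{k=1}^n\omega_{jk}\psi(nx-k+1).$$
For small $c_2$, these densities belong to $\mathcal F$. The Varshamov–Gilbert bound gives at least $2^{dn/8}$ sign arrays at mutual Hamming distance at least $dn/8$. Any two corresponding vectors satisfy $\delta:=\|\beta-\beta'\|\asymp\eta\sqrt d$, and $\delta\le1$.

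Let $\Lambda=\Pi(\beta')/\Pi(\beta)$, $h=(\beta'-\beta)/\delta$ and $Y=\sum_j\{h_j(x_j)-\langle h_j,\beta_j\rangle\}$. Take expectations under $\Pi(\beta)$. Since $\|h\|=1$ and $\|h\|_\infty\le C$, we have $\mathbb EY^4\le C$. By (5), $\mathbb E(\Lambda-1)^2\le C\delta^2$. Hölder's inequality gives
$$\delta=\mathbb E[(\Lambda-1)Y]\le(\mathbb E|\Lambda-1|)^{1/2}\{\mathbb E(\Lambda-1)^2\}^{1/4}(\mathbb EY^4)^{1/4}.$$
Hence $\|\Pi(\beta)-\Pi(\beta')\|_1\ge c\delta$.

The Kullback–Leibler divergence between the two $N$-sample laws is at most $NL\delta^2\le Cc_2^2dn$. For small $c_2$, Fano's inequality gives error at least $c\min\{1,\sqrt d\,m^{-\alpha}\}$ with probability at least $c$.

**Step 2: the membership term.** Take $f_{cj}=f_c$, where $f_1,\ldots,f_r\in\mathcal F$ are fixed and linearly independent. Then $\|\theta b\|\asymp\sqrt d\,\|b\|$.

Let $C_2$ be a large constant. If $M$ is bounded by a constant, Step 1 already proves the theorem. Otherwise, choose $u_1,\ldots,u_K\in\mathbb S_r$ with $\max\{2,cM\}\le K\le M$, such that the points $\theta u_k$ are $C_2$-separated. By (5) and packing in dimension $r-1$, maximum likelihood identifies $k$ from one draw of $\Pi(\theta u_k)$ with error probability at most
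$$\sum_{l\ne k}e^{-\|\theta(u_l-u_k)\|^2/(8L)}\le1/4.$$
Integrating over its decision regions gives
$$\Big\|\sum_kb_k\Pi(\theta u_k)\Big\|_1\ge\frac12\|b\|_1\qquad(b\in\mathbb R^K).$$

Every $\mu$ supported on these points satisfies Assumption 2. Samples from the density can be simulated from samples of the label $k$. By the last display, taking the nearest mixture converts a density estimator into an estimator of the label distribution, with at most four times the $L_1$ error.

Estimating a distribution on $K\ge2$ points incurs worst-case $L_1$ error at least $c\min\{1,\sqrt{K/N}\}$ with probability at least $c$ (Chhor, Klopp and Tsybakov, 2024, Theorem 1). Taking the larger of the bounds in Steps 1 and 2 proves the theorem. ∎
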